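# Growing Networks Blindly: A Universal Fully Connected Architecture of Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Growth methods inspect the data to decide which layer of a network lacks expressivity, with the aim of replacing architecture search. We ask how many parameters such decisions can save for fully connected networks. For ReLU, GELU and every activation such that $\sigma(z)-\sigma(-z)$ is a nonzero multiple of $z$, we construct one architecture that realizes exactly every network with at most $P$ parameters, whatever its depth and widths. For a fixed output dimension, its size is at most
$$P\cdot\exp\big((1+o(1))\sqrt{\ln P\,\ln\ln P}\big).$$
For GELU and fixed input and output dimensions, this size is optimal, including the constant $1$ in the exponent. It follows that, in fixed dimensions, stacking layers from one data-independent list matches the best architecture on every task, up to a factor $P^{o(1)}$ in size. Widening layers at a fixed depth behaves differently. For GELU networks with at least two hidden layers, a strategy that only widens can need nearly the square of the optimal size to fit a stream of data, even if it knows the stream in advance. The lower bounds concern exact fitting. All results are about expressivity, not about training dynamics.

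## 1 Introduction

**Growth as a substitute for search.** Verbockhaven et al. (2024) define an expressivity bottleneck as the distance between the functional gradient and the moves that the current architecture allows. Their method, TINY, measures this distance layer by layer and reduces it by adding neurons. Other growth criteria include Firefly (Wu et al., 2020), GradMax (Evci et al., 2022) and ROOTS (Jin et al., 2026). The common hope is to obtain, in a single run, a network nearly as small as the best one that a search could find. The convergence theory of TINY covers one hidden layer, where there is no shape to choose. For deep networks, two questions arise before any question of optimization. How much can be gained by adapting the shape to the data? And can widening layers collect that gain?

**Trading width for depth.** A wide layer can be evaluated a few neurons at a time, provided its input and a running sum are carried along (Hanin, 2019; Kidger & Lyons, 2020; Daubechies et al., 2022). This places all networks with $P$ parameters inside one of width $O(\sqrt P)$ and depth $O(P)$, hence of size $O(P^2)$. The closest earlier work is that of Vardi et al. (2022), who answer a question of Lu et al. (2017) by approximating any ReLU network with a narrow one. Their construction encodes layers in binary, so its size depends on the accuracy and on the magnitude of the weights. Their exact construction has size exponential in the depth. We know of no earlier exact simulation of all shapes by one fully connected architecture of subquadratic size.

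**Universal objects.** Valiant (1976) built a Boolean circuit of size $O(P\log P)$ that simulates all circuits of size $P$. His circuit relies on sparse wiring. In a fully connected network, carrying $w$ values through one layer costs about $w^2$ parameters. The relevant objects turn out to be the universal trees studied for parity games (Jurdziński & Lazić, 2017; Czerwiński et al., 2019), whose construction and counting argument we adapt.

**Identifiability and memory.** For some analytic activations, a function determines the neurons that compute it (Fefferman, 1994; Vlačić & Bölcskei, 2021). We need a statement of this kind for GELU, and prove it by the method of Ax (1971). It turns simulation into a pebbling game, to which time–space arguments apply (Tompa, 1980; Lengauer & Tarjan, 1982).

Write $\Lambda(P)=\exp\sqrt{\ln P\ln\ln P}$. Our contributions, all for fully connected networks, are:

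- an explicit architecture of size $d^2P\Lambda(P)^{1+o(1)}$ that contains all networks with $P$ parameters and $d$ outputs, for ReLU, GELU and related activations (Theorem 3.1);
- a matching lower bound for exact realization with GELU, in fixed input and output dimensions (Theorem 3.3);
- a proof that, for GELU at a fixed depth and below any given size, the architectures that exactly fit a dataset can form any upward-closed set, if the input dimension is large enough (Theorem 4.1);
- the tight worst-case exponent, equal to $2$, for exact fitting by GELU networks of fixed depth at least two that are only widened (Corollary 4.2).

## 2 Main concepts

### 2.1 Notations

Inputs lie in $\mathbb R^p$ and outputs in $\mathbb R^d$. An *architecture* of depth $L\geq1$ is a list $A=(d_1,\dots,d_L)$ of positive hidden widths. We set $d_0=p$ and $d_{L+1}=d$. Its networks are
$$f_{A,\theta}=W_{L+1}\circ\sigma\circ W_L\circ\cdots\circ\sigma\circ W_1,$$
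where each $W_l:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ is affine and $\theta=(W_l)_l$. They form a set of functions $\mathcal F_A$. The *size* of $A$ is its number of parameters,
$$|A|=\sum_{l=1}^{L+1}d_l(d_{l-1}+1).$$
We say that $A$ *fits* a dataset if some function in $\mathcal F_A$ has zero training error on it. For architectures of equal depth, $A\geq A'$ means that each layer of $A$ is at least as wide as the same layer of $A'$.

The upper bounds assume that
$$\sigma(z)-\sigma(-z)=\kappa z\quad\text{for some }\kappa\neq0.\tag{1}$$
This holds for ReLU, leaky ReLU, SiLU, softplus and GELU. The last is $\sigma(z)=z\Phi(z)$, where $\Phi$ is the standard Gaussian distribution function.

**Definition 2.1 (Universality).** An architecture $U$ is *$(P,L)$-universal* if $\mathcal F_A\subseteq\mathcal F_U$ for every $A$ of size at most $P$ and depth at most $L$. It is *$P$-universal* if this holds with $L=P$, which puts no restriction on depth.

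The least ratio $|U|/P$ over $P$-universal architectures measures what it costs to choose the architecture before seeing the task.

### 2.2 Approach

**Networks as words.** Evaluating each layer in small pieces turns a network into a sequence of steps. Each step needs a certain amount of memory, which we round up to one of $h$ levels. The network becomes a word on $h$ letters.

**Bottlenecks as gaps.** A universal architecture must contain each such word as a subsequence. The skipped layers must also be wide enough to carry the values in use. Making every layer wide is too costly, because narrow networks can be very deep. Wide and narrow stretches must therefore be nested, as in a tree.

**Origin of $\Lambda$.** Each level of nesting multiplies the size by about $\sqrt{\ln P}$. Rounding multiplies it by the squared ratio between consecutive levels. Balancing these two losses at every level gives $\Lambda(P)$. The lower bound shows that, for GELU, an architecture must pay one of the two at every level.

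## 3 Universal architectures

Proofs for this section are in Appendices A and C.

### 3.1 Containing every architecture at once

**Theorem 3.1 (Upper bound).** *Assume (1). For all $p,d$ and $L\leq P$, there is a $(P,L)$-universal architecture $U$ with*
$$|U|\leq d^2P\,\Lambda(P)^{1+o(1)},\qquad \operatorname{depth}(U)\leq L\,\Lambda(P)^{1+o(1)}.$$
*The $o(1)$ tends to $0$ as $P\to\infty$, uniformly in $p,d,L$. For each $A$ of size at most $P$ and depth at most $L$, there is a polynomial map $\iota$ such that $f_{U,\iota(\theta)}=f_{A,\theta}$ for all $\theta$.*

*The same statements hold with $(\log_2P)^{\log_2L+O(1)}$ in place of $\Lambda(P)^{1+o(1)}$.*

If $\sigma$ is differentiable, differentiating $f_{U,\iota(\theta)}=f_{A,\theta}$ shows that the tangent space of $U$ at $\iota(\theta)$ contains that of $A$ at $\theta$. The expressivity bottleneck at the output, in the sense of TINY, is therefore no larger for $U$ than for $A$, on any dataset and for any differentiable loss.

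**Corollary 3.2 (Blind growth).** *Assume (1) and fix $p,d$. There is an infinite list of widths $u_1,u_2,\dots$ whose prefixes $U_t=(u_1,\dots,u_t)$ satisfy:*

- *$\mathcal F_{U_t}\subseteq\mathcal F_{U_{t+1}}$, so a layer can be appended without changing the function;*
- *for every $P$, some prefix of size at most $P\Lambda(P)^{1+o(1)}$ is $P$-universal.*

Thus any loss value that architecture search can attain with $P$ parameters is attained along this list with $P^{1+o(1)}$ parameters. The list depends neither on the data nor on the loss.

### 3.2 Optimality of the overhead

**Theorem 3.3 (Lower bound).** *Let $\sigma$ be GELU. Fix $p,d$ and $\varepsilon\in(0,1)$, and let $P$ be large enough. For every architecture $U$ with $|U|\leq P\Lambda(P)^{1-\varepsilon}$, there is a dataset of $|U|+1$ samples that some architecture of size at most $P$ fits and $U$ does not.*

*In particular, the smallest $P$-universal architecture has size*
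$$P\exp\big((1+o(1))\sqrt{\ln P\ln\ln P}\big).$$

No restriction is placed on the weights of $U$ or on how it computes its function. For exact fitting with GELU, the largest possible gain from architecture search therefore exceeds every power of $\ln P$ and is below every power of $P$.

Two further facts hold for GELU (Appendix C.4). A $P$-universal architecture whose hidden layers all have the same width has size $\Omega(P^2/\ln P)$, so varying the width is necessary. Also, the factor $d^2$ in Theorem 3.1 cannot be removed.

## 4 About the sufficiency of growth in width

TINY widens layers and keeps the depth. One might hope that the widths a task needs have some regularity which a growth criterion could exploit. For exact fitting, monotonicity is the only constraint. Proofs for this section are in Appendix D.

**Theorem 4.1 (Every pattern of bottlenecks occurs).** *Let $\sigma$ be GELU, let $p=r$ and $d=1$, and fix architectures $A_1,\dots,A_r$ of depth $L$ and a size bound $S$. Let $I_0\supseteq\dots\supseteq I_K$ be nonempty subsets of $\{1,\dots,r\}$. There are finite datasets $D_0\subseteq\dots\subseteq D_K$ such that, for every $k$ and every architecture $A$ of depth $L$ and size at most $S$,*
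$$A\text{ fits }D_k\iff A\geq A_i\text{ for some }i\in I_k.$$

The bound $S$ is needed because a large enough network memorizes any finite dataset with distinct inputs.

For example, a dataset can require one more neuron in each of the $L$ layers, with no widening of $L-1$ of them within the size bound being enough. It can also be fitted by widening either of two unrelated groups of layers. So there need not be one layer that is responsible for the failure to fit.

Now consider nested datasets $D_0\subseteq D_1\subseteq\cdots$. A *widening sequence* is a list of architectures $G_0\leq G_1\leq\cdots$ of depth $L$ such that $G_k$ fits $D_k$. All weights may be retrained at each stage, and the sequence may depend on all the datasets. Let $P_k$ be the least size of a depth-$L$ architecture that fits $D_k$.

**Corollary 4.2 (The price of widening).** *Let $\sigma$ be GELU, $L\geq2$ and $d=1$. For every $\varepsilon>0$ there is an input dimension $p$ with the following property. For every $C$, there are nested datasets on which every widening sequence satisfies*
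$$|G_k|>C\,P_k^{\,2-\varepsilon}\quad\text{for some }k.$$
*Conversely, on any nested datasets with all $P_k$ finite, giving all layers the least common width that fits yields $|G_k|=O(LP_k^2)$.*

With one hidden layer, widening attains $P_k$ exactly. From two hidden layers on, perfect knowledge of the data gives the same worst-case exponent as uniform widening. Appending layers blindly brings this exponent down to $1$, by Corollary 3.2.

## 5 Conclusion

For the activations considered here and a fixed output dimension, the shape of a fully connected network matters only up to a factor $P^{o(1)}$ once depth may increase. For GELU in fixed dimensions this factor is $\Lambda(P)^{1+o(1)}$, while growth restricted to width can lose a factor close to $P$. This suggests that adding layers deserves as much attention as choosing where to add neurons.

The results have three limits. They are asymptotic. They do not say whether gradient descent finds the simulating weights, and TINY also serves to initialize new neurons. Finally, the lower bounds concern zero error. By compactness they imply a positive loss under any bound on the weights, but we do not quantify it. Whether $\Lambda(P)$ is also necessary for ReLU remains open.

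---

**Appendix outline**

- Appendix A constructs the universal architecture.
- Appendix B shows how one GELU network must compute the function of another.
- Appendix C proves the matching lower bound.
- Appendix D proves the results of Section 4.

## A Proofs of the upper bounds

### A.1 Universal words

Consider words on $\{1,\dots,h\}$, where the letter $j$ has weight $c_j$ and $0<c_1\leq\dots\leq c_h$. The weight of a word is the sum of the weights of its letters.

A word $v$ *embeds* in $u$ if it can be chosen as a subsequence of $u$ so that every letter skipped between two consecutive letters $i,j$ of $v$ is at least $\min(i,j)$. The embedding is *anchored* if, in addition, every letter skipped before the first letter $i$ of $v$ is at least $i$.

**Lemma A.1.** *Let $n\geq c_1$ and $k=\lfloor\log_2(n/c_1)\rfloor$. There is a word $u^*$ in which every word of weight at most $n$ has an anchored embedding, and in which the letter $j$ occurs at most $4h\frac n{c_j}\binom{k+j}j$ times.*

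*Proof.* We use a weighted form of the recursion of Jurdziński & Lazić (2017). Let $u(j,n)$ be empty if $j>h$ or $n<c_j$. Otherwise let
$$u(j,n)=u(j,n/2)\;\;j\;\;u(j+1,n)\;\;j\;\;u(j,n/2).$$
All its letters are at least $j$.

We claim that every word $v$ with letters at least $j$ and weight at most $n$ embeds in $u(j,n)$. Assume $v$ is nonempty. Mark the last occurrence of $j$ that is preceded by weight at most $n/2$, and the first one that is preceded by weight more than $n/2$. This gives $v=v'\,j\,v''\,j\,v'''$, where $v'j$ or $jv'''$ may be absent. The words $v'$ and $v'''$ have weight at most $n/2$, and $v''$ contains no $j$. Embed these three words by induction. Every remaining pair of consecutive letters contains a $j$, so its gap is allowed. This proves the claim.

Put $u^*=u(h,n)\,u(h-1,n)\cdots u(1,n)$. Write a given word as $v_h\cdots v_1$, where $v_j$ is the stretch on which its running minimum equals $j$. Embed $v_j$ in $u(j,n)$. A nonempty $v_j$ starts with $j$, and all earlier letters of $u^*$ are at least $j$. The result is therefore an anchored embedding.

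When $u(i,n)$ is unfolded, the call $u(j,n/2^t)$ occurs at most $2^t\binom{t+j}j$ times. It writes two letters $j$, and does so only if $2^t\leq n/c_j$. Summing over $t$ and $i$ gives the count. ∎

### A.2 Proof of Theorem 3.1

We may assume $p<P$, since otherwise no architecture has size at most $P$.

**The architecture.** Take integers $1=w_0<w_1<\dots<w_h$ with $w_h\geq\sqrt P$, to be chosen below. Set
$$c_j=\max(w_{j-1}^2,\,P/L),\qquad m_j=\lceil c_j/w_{j-1}\rceil.$$
Apply Lemma A.1 with $n=5P$, so that $k=\lfloor\log_25L\rfloor$. The architecture $U$ starts with a layer of width $2s$, where $s=\min(p,\lfloor P/p\rfloor)$. For each letter $j$ of $u^*$, it then has a *block* of three layers, of widths
$$4dw_j,\qquad4dw_j+m_j,\qquad4dw_j.$$

**The word of a network.** Let $A$ have size at most $P$ and depth $L'\leq L$. For $0\leq l\leq L'$, put $s_l=\min(d_l,d_{l+1})$. Factor $W_{l+1}=V_{l+1}\circ Z_l$ through $\mathbb R^{s_l}$, with one of the two factors equal to the identity. Then
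$$f_{A,\theta}=V_{L'+1}\circ g_{L'}\circ\dots\circ g_1\circ Z_0,\qquad g_l=Z_l\circ\sigma\circ V_l.$$
The map $g_l:\mathbb R^{s_{l-1}}\to\mathbb R^{s_l}$ is a constant plus the contributions of $d_l$ neurons.

Let $r_l=\max(s_{l-1},s_l)$. Then $r_l\leq\min(d_l,\sqrt P)$ and $\sum_ld_lr_l\leq2P$. Let $j\geq1$ be least with $r_l\leq w_j$, so that $w_{j-1}\leq r_l$. Represent $g_l$ by $\lceil d_l/m_j\rceil$ copies of the letter $j$. Their weight is at most
$$d_lc_j/m_j+c_j\leq d_lw_{j-1}+w_{j-1}^2+P/L\leq2d_lr_l+P/L.$$
The whole word has weight at most $5P$, so it has an anchored embedding in $u^*$.

**The simulation.** We maintain a state $z$ that is an affine function of the post-activations of the current layer. A layer with $2\dim z$ neurons can carry the state: it uses the pre-activations $\pm z$, and (1) recovers $z$. Unused neurons get zero outgoing weights.

The first layer carries $Z_0x$, which is possible because $s_0\leq s$. While $g_l$ is being computed, the state consists of its input and a running sum, hence of at most $2w_j$ numbers. Each block assigned to $g_l$ carries the state. Its middle layer also evaluates up to $m_j$ new neurons of $g_l$, whose contributions are added to the sum. After the last such block, the input of $g_l$ is dropped.

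Skipped blocks only carry the state, and they are wide enough:

- During $g_l$, their letters are at least $j$.
- Between $g_l$ and $g_{l+1}$, the state has dimension $s_l\leq\min(r_l,r_{l+1})$, and the gap condition applies.
- Before $g_1$, it has dimension $s_0\leq r_1$, and the embedding is anchored.
- After $g_{L'}$, it has dimension at most $d$, which any block can carry.

The output layer applies $V_{L'+1}$. All the weights obtained are polynomial in $\theta$.

**The size.** The first layer has at most $4P$ parameters, and $s^2\leq P$. Bound the number of weights at each junction using $ab\leq(a^2+b^2)/2$. A block with letter $j$ then accounts for
$$O(d^2w_j^2+dw_jm_j)=O\big(d^2(w_j/w_{j-1})^2c_j\big)$$
parameters. Lemma A.1 gives
$$|U|\leq O(d^2h^2P)\,\max_j\Big(\frac{w_j}{w_{j-1}}\Big)^2\binom{k+j}j,\qquad\operatorname{depth}(U)\leq O(h^2L)\binom{k+h}h.\tag{2}$$

Let $\lambda=\lceil(\ln P)^{1/4}\rceil$, let $h$ be least with $\lambda^{h(h+1)}\geq P$, and set $w_j=\lambda^{h-j+1}w_{j-1}$. Then $w_h\geq\sqrt P$, and
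$$h=(2+o(1))\sqrt{\ln P/\ln\ln P},\qquad\lambda^{2h}=\Lambda(P)^{1+o(1)},\qquad1+k/h\leq\lambda^{2+o(1)}.$$
For $j\leq h$,
$$\binom{k+j}j\leq\frac{(k+h)^j}{j!}\leq e^h(1+k/h)^j.$$
Both the maximum in (2) and $\binom{k+h}h$ are thus at most $e^h\lambda^{(2+o(1))(h+1)}=\Lambda(P)^{1+o(1)}$.

For the last sentence of the theorem, take instead $w_j=2^j$ and $h=\lceil\frac12\log_2P\rceil$, and use $\binom{k+h}h\leq(h+1)^k$. ∎

### A.3 Proof of Corollary 3.2

Concatenate the $2^i$-universal architectures just built, for all large $i$, and add $2p+2d$ neurons to every layer. The extra neurons can carry the input to any piece, and carry the output through any later layer. This gives the inclusions, and shows that the first pieces up to $i$ form a $2^i$-universal architecture.

The widening multiplies sizes by a constant depending on $p$ and $d$. So do the junctions, because each piece starts with a layer of width at most $4p+2d$. Summing over $2^i<2P$ gives the bound. ∎

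## B How a GELU network computes another

From now on, $\sigma(z)=z\Phi(z)$ and $\varphi=\Phi'$.

### B.1 An independence lemma

Let $J$ be an open interval with coordinate $y$. Let $K$ be the field of fractions of the complex-valued analytic functions on $J$, and let $\Omega$ be its space of Kähler differentials over $\mathbb C$. We use the following standard facts (see Ax, 1971).

- Elements of $K$ are algebraically independent over $\mathbb C$ exactly when their differentials are $K$-linearly independent.
- There is a $K$-linear map $\Omega\to K$ that sends $\mathrm dg$ to $g'$.
- There is an additive map $\mathcal D:\Omega\to\Omega$ with $\mathcal D(f\,\mathrm dg)=f'\,\mathrm dg+f\,\mathrm d(g')$.

Forms in $\ker\mathcal D$ that are independent over $\mathbb C$ are independent over $K$. To see this, take a shortest relation, normalize one coefficient to $1$, and apply $\mathcal D$.

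We also use Liouville's theorem that $\Phi$ is not elementary (Rosenlicht, 1972). In particular, $\Phi(z)$ is transcendental over $\mathbb C(z,e^{-z^2/2})$.

For a real analytic function $a$ on $J$, put $\omega(a)=\mathrm d\Phi(a)-\varphi(a)\,\mathrm da$. Then $\omega(-a)=-\omega(a)$, and
$$\mathrm d\sigma(a)=\sigma'(a)\,\mathrm da+a\,\omega(a).\tag{3}$$

The next statement is of Ax–Schanuel type. Its proof follows Ax, with a use of the exterior derivative in the spirit of Blázquez-Sanz et al. (2021).

**Lemma B.1.** *Let $a_1,\dots,a_N$ be nonconstant real analytic functions on $J$, pairwise distinct up to sign. Then $\mathrm dy,\omega(a_1),\dots,\omega(a_N)$ are $K$-linearly independent.*

*Proof.* The map $\mathrm dg\mapsto g'$ sends $\mathrm dy$ to $1$ and each $\omega_i=\omega(a_i)$ to $0$. So it suffices to treat the $\omega_i$. Define
$$\eta_i=\frac{\mathrm d\varphi(a_i)}{\varphi(a_i)}+a_i\,\mathrm da_i,\qquad\xi_i=\omega_i-\Phi(a_i)\,\eta_i.$$
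Direct computation gives
$$\mathcal D\eta_i=0,\quad\mathcal D\omega_i=a_i'\varphi(a_i)\eta_i,\quad\mathcal D\xi_i=0,\quad\mathrm d\eta_i=0,\quad\mathrm d\xi_i=-\xi_i\wedge\eta_i.$$
A nonconstant analytic function and its exponential are algebraically independent. Hence $\eta_i\neq0$, and $\eta_i=\eta_j$ only if $a_i^2-a_j^2$ is constant.

Let $H$ be the complex span of the $\eta_i$, and let $E$ be that of the $\eta_i$ and the $\xi_i$. Set
$$\mathcal R=\Big\{\alpha\in\mathbb C^N:\sum_i\alpha_i\xi_i\in H\Big\}.$$
If $\mathcal R=0$, the $\xi_i$ together with a basis of $H$ are independent over $\mathbb C$, hence over $K$, and the lemma follows. Suppose $\mathcal R\neq0$.

For $\alpha\in\mathcal R$, applying $\mathrm d$ gives
$$\sum_i\alpha_i\,\xi_i\wedge\eta_i=0.\tag{4}$$
This identity holds in $\bigwedge^2_{\mathbb C}E$, because a complex basis of $E$ is independent over $K$. Contracting it with a linear form $\mu$ on $E$ shows that $(\mu(\eta_i)\alpha_i)_i\in\mathcal R$. Choose $\mu$ to separate the distinct $\eta_i$. The space $\mathcal R$ then contains an eigenvector of this diagonal map. In other words, it contains some $\alpha\neq0$ on whose support all $\eta_i$ equal a single form $\eta$.

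Say $\alpha_1\neq0$, and put $t=a_1^2$. On the support of $\alpha$ we have $a_i^2=t+\gamma_i$, with distinct constants $\gamma_i$ and $\gamma_1=0$. By (4), $\sum_i\alpha_i\omega_i\in K\eta$. The differential of $G=\sum_i\alpha_i\Phi(a_i)$ therefore lies in the span of $\mathrm dt$ and $\mathrm d(e^{-t/2})$. So $G$ is algebraic over $\mathbb C(t,e^{-t/2})$.

On a small subinterval, use $t$ as the coordinate and write $G=\sum_i\alpha_i\Phi(\pm\sqrt{t+\gamma_i})$. Continue $G$ along a complex loop around $t=0$ that encloses no other point $-\gamma_i$. The result $\tilde G$ satisfies the same algebraic equation. Thus
$$G-\tilde G=\alpha_1\big(2\Phi(a_1)-1\big)$$
is algebraic over $\mathbb C(a_1,e^{-a_1^2/2})$. This contradicts Liouville's theorem. ∎

### B.2 Circuits and standard networks

Fix real analytic inputs $x_1,\dots,x_r$ on $J$. A *circuit* is a list $a_1,\dots,a_N$ of nonconstant functions, pairwise distinct up to sign, with
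$$a_i\in\operatorname{span}_{\mathbb R}\{1,x_1,\dots,x_r,\sigma(a_1),\dots,\sigma(a_{i-1})\}.$$
It is *free* if $1$, the inputs and the $\sigma(a_i)$ are linearly independent.

Any circuit can be extended by the first layers of a network. Append the pre-activations in order, skipping those that are constant or already present up to sign. Since $\sigma(-a)=\sigma(a)-a$, the skipped post-activations remain in the span. We then say that the circuit *covers* these layers.

By (3) and induction on $N$,
$$\operatorname{span}_K\{\mathrm dx_j,\ \mathrm d\sigma(a_i)\}=\operatorname{span}_K\{\mathrm dx_j,\ \omega(a_i)\}.\tag{5}$$
So a circuit is free whenever the forms on the right are independent. By Lemma B.1, **every circuit on the single input $x_1=y$ is free.**

The *standard network* of an architecture reads one scalar input. In each hidden layer, neuron $i$ has bias $i$ and weight $1/(i+k)$ on unit $k$ of the previous layer. The output is the sum of the last post-activations. The weight matrices are Cauchy matrices, so all their square submatrices are invertible.

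The pre-activations of a standard network form a circuit. Indeed, suppose the layers before $l$ do, so that they form a free circuit. Each pre-activation of layer $l$ involves units of layer $l-1$, which no earlier pre-activation does. Within layer $l$, the biases have distinct absolute values. Freeness also shows that the output is nonconstant.

### B.3 Dependency between layers

Let $T$ be a standard network that reads one of the inputs, and let $g$ be any network. We call the layer indices of $g$ *times*. Let $M_t$ be the span of $1$ and the post-activations of $g$ at time $t$. Let $M_0$ be the span of $1$ and the inputs.

A neuron of $T$ *fires* at time $t$ if its pre-activation equals, up to sign, a pre-activation of $g$ at time $t$. Its pre-activation then belongs to $M_{t-1}$. We always count distinct neurons.

Suppose that a free circuit contains the pre-activations of layers $1,\dots,l$ of $T$ and covers the times $1,\dots,t-1$. Let $\pi_l$ give the coordinates on the post-activations of layer $l$ of $T$. Then $\pi_lM_0=0$, and $\dim\pi_lM_s$ is at most the width of $g$ at time $s$.

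Each post-activation at a covered time $s$ is a constant, a basis element $\sigma(a)$, or $\sigma(a)-a$ with $a\in M_{s-1}$. Hence
$$\pi_lM_s\subseteq\pi_lM_{s-1}+\operatorname{span}\{e_i:\text{neuron }i\text{ of layer }l\text{ fires at time }s\}.\tag{6}$$

The following is a linear version of the basic pebbling argument for superconcentrators (Tompa, 1980; Lengauer & Tarjan, 1982).

**Lemma B.2.** *In this setting, suppose that $\dim\pi_lM_s\leq m$ and that more than $m$ neurons of layer $l+1$ fire in $(s,t]$. Then all but at most $m$ neurons of layer $l$ fire in $(s,t-1]$.*

*Proof.* Take the weight rows of the neurons of layer $l+1$ that fire. By (6), they lie in $\pi_lM_s$ plus the span of the $e_i$ for the neurons of layer $l$ that fire in $(s,t-1]$. Delete the columns of those neurons. What remains is a Cauchy matrix with more than $m$ rows and rank at most $m$. It has at most $m$ columns. ∎

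### B.4 From functions to datasets

This lemma is in the spirit of Sontag (2002).

**Lemma B.3.** *Let $G:\mathbb R^S\times J\to\mathbb R$ be analytic. For almost every $(y_0,\dots,y_S)\in J^{S+1}$, each $\theta$ with $G(\theta,y_i)=0$ for all $i$ satisfies $G(\theta,\cdot)\equiv0$.*

*Proof.* If $G(\theta,\cdot)\not\equiv0$ vanishes at $y_i$, then $y_i$ is a simple zero of $\partial_y^{k_i}G(\theta,\cdot)$ for some $k_i\geq0$. For fixed $(k_i)_i$, these conditions define a submanifold of dimension $S$ in $\mathbb R^S\times J^{S+1}$. Its projection to $J^{S+1}$ has measure zero. There are countably many choices of $(k_i)_i$. ∎

## C Proof of Theorem 3.3

Restrict the inputs to the first axis and keep only the first output. All circuits are then free. By Lemma B.3, it suffices to find a standard network of size at most $P$ whose function $U$ cannot realize.

Suppose instead that $U$ realizes all of them, and that $S=|U|\leq P\Lambda(P)^{1-\varepsilon}$. Put $q=\lceil2\log_2P\rceil+2$. For large $P$, the depth of $U$ is less than $2^{q-1}$.

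### C.1 A wide segment needs an unbroken wide stretch

Fix a standard network $T$ and weights of $U$ that realize it. Work in a circuit that lists $T$ first and covers all of $U$. By (6), every neuron in the last layer of $T$ fires.

A *segment* is a set of consecutive layers of $T$. A time interval $(s,t]$ is an *$m$-host* of a segment if:

- $\dim\pi_lM_s\leq m$ for every layer $l$ of the segment;
- more than $m$ neurons of its last layer fire in $(s,t]$.

**Lemma C.1.** *Consider a segment with at least $q$ layers, all of width greater than $4m$. Let $l^*$ be the first of its last $q$ layers. Every $m$-host contains an interval $(e,e']$ with these properties:*

1. *$\dim\pi_lM_e\leq m$ for every layer $l$ of the segment.*
2. *All layers of $U$ in $(e,e'-1]$ have width greater than $m$.*
3. *For $l\leq l^*$ in the segment, let $\tau_l$ be the first time by which more than $m$ neurons of layer $l$ have fired after $e$. The $\tau_l$ lie in $(e,e']$ and increase strictly with $l$.*

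*Proof.* Cut the host after each time at which $U$ has width at most $m$, and call the pieces *epochs*. Every epoch satisfies properties 1 and 2. Suppose some epoch fires more than $m$ neurons of one of the last $q$ layers. Repeated use of Lemma B.2 then gives property 3 for that epoch.

Suppose no epoch does. A *phase for $l$* is a union of consecutive epochs in which more than $m$ neurons of layer $l$ fire. The host is a phase for the last layer. Let $l$ and $l+1$ be among the last $q$ layers. By Lemma B.2, a phase for $l+1$ fires more than $3m$ neurons of layer $l$. Its shortest initial union of epochs that fires more than $m$ of them fires at most $2m$. So the phase splits into two phases for $l$.

After $q-1$ steps we have $2^{q-1}$ disjoint nonempty time intervals. This exceeds the depth of $U$. ∎

### C.2 The hard networks

Set
$$\lambda=\lceil(\ln P)^{1/4}\rceil,\quad h=\Big\lfloor(2-\varepsilon)\sqrt{\tfrac{\ln P}{\ln\ln P}}\Big\rfloor,\quad\Delta=\lceil e^{4\lambda^2}\rceil,\quad R=\frac P{\ln P}.$$
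Let $m_0=0$ and $w_0=1$. For $1\leq j\leq h$, let $m_j=\lambda^{h-j+1}w_{j-1}$ and $w_j=8m_j$. Then
$$\lambda^{2h}=\Lambda(P)^{1-\varepsilon/2+o(1)},\qquad w_h^2=P^{(1-\varepsilon/2)^2+o(1)},\qquad\Delta^h=P^{o(1)}.\tag{7}$$

Given positive integers $\delta_0,\dots,\delta_{h-1}$, define
$$n_h=(q+2)w_h^2,\qquad n_j=\delta_jn_{j+1},\qquad\ell_{j+1}=n_{j+1}/w_j^2.$$
Each $\ell_j$ is an integer, and $\ell_j\geq2$. Define lists of widths as follows.

- $T_h$ consists of $q+2$ layers of width $w_h$.
- For $j<h$, repeat $\delta_j$ times the pattern "$T_{j+1}$, then $\ell_{j+1}$ layers of width $w_j$". Append $q$ more layers of width $w_j$. This is $T_j$.

The objects $T_j$, $n_j$ and $\ell_j$ depend only on $\delta_j,\dots,\delta_{h-1}$. By induction, the squared widths of $T_j$ sum to at most $(2(h-j)+1)n_j$. If $n_0\leq R$, then for large $P$,
$$|T_0|\leq2(2h+1)R+pw_h+2d\leq P.$$

We next define a property of time intervals that depends only on the widths of $U$.

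- An interval is *good for $T_h$* if it contains two consecutive layers of width greater than $m_h$.
- For $j<h$, it is *good for $T_j$* if it has a subinterval with all widths greater than $m_j$, which in turn contains $\delta_j$ disjoint intervals of length at least $\ell_{j+1}$ that are good for $T_{j+1}$.

**Lemma C.2.** *Suppose $U$ realizes the standard network of $T_0$. Every $m_j$-host of a copy of $T_j$ is good for $T_j$.*

*Proof.* Use downward induction on $j$, and apply Lemma C.1 with $m=m_j$. For $j=h$, the interval $(e,e']$ contains three distinct times $\tau_l$. So the layers $e+1$ and $e+2$ have width greater than $m_h$.

For $j<h$, let $l_1,\dots,l_{\delta_j}$ be the first layers of the copies of $T_{j+1}$, and let $l_{\delta_j+1}=l^*$. The intervals
$$J_i=(\tau_{l_i}-1,\ \tau_{l_{i+1}}-1]$$
are disjoint, lie in $(e,e'-1]$, and have length at least $l_{i+1}-l_i\geq\ell_{j+1}$. It remains to show that $J_i$ is an $m_{j+1}$-host of the $i$-th copy.

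In $(e,\tau_{l_i}-1]$, at most $m_j$ neurons of each layer $l$ of that copy fire. By (6),
$$\dim\pi_lM_{\tau_{l_i}-1}\leq2m_j\leq m_{j+1}.$$
Now let $l$ be the last layer of the copy. By Lemma B.2, all but at most $m_j$ of its neurons fire in $(e,\tau_{l+1}-1]$. At least $w_{j+1}-2m_j>m_{j+1}$ of them therefore fire in $J_i$. ∎

The interval of all times is a $0$-host of $T_0$. It is thus good for $T_0$ whenever $n_0\leq R$.

### C.3 Counting

Let $N_j$ be the largest number of disjoint intervals of length at least $\ell_j$ that are good for $T_j$. We claim that, for $1\leq j\leq h$ and all $\delta_j,\dots,\delta_{h-1}\leq\Delta$,
$$N_j\geq\frac{\lambda^{2(j-1)}R}{2n_j}.\tag{8}$$

For $j=1$, (7) gives $n_1\leq R$. Taking $\delta_0=\lfloor R/n_1\rfloor$ yields $N_1\geq\delta_0\geq R/(2n_1)$.

Assume (8) for some $j<h$, and consider $N_j$ such intervals. One whose widths all exceed $m_j$ contains at least
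$$(\ell_j-1)m_j^2\geq\tfrac12n_j\lambda^{2(h-j+1)}$$
weights. By (7), $S\leq R\lambda^{2h}/8$ for large $P$. So at most $\lambda^{2(j-1)}R/(4n_j)$ of the intervals are of this kind. At least that many others contain a layer of width at most $m_j$.

Call a maximal run of widths greater than $m_j$ a *plateau*. A plateau meets at most two of these other intervals, since each one that meets it contains a layer adjacent to it. For a plateau $Q$, let $\nu(Q)$ be the largest number of disjoint intervals in $Q$, of length at least $\ell_{j+1}$, that are good for $T_{j+1}$. By the definition of goodness,
$$\#\{Q:\nu(Q)\geq\delta_j\}\geq\frac{\lambda^{2(j-1)}R}{8\,\delta_j\,n_{j+1}}.$$

The numbers $\nu(Q)$ do not depend on $\delta_j$. As in the lower bound of Czerwiński et al. (2019), we sum over its values:
$$N_{j+1}\geq\sum_Q\nu(Q)\geq\sum_{\delta=1}^\Delta\#\{Q:\nu(Q)\geq\delta\}\geq\frac{\lambda^{2(j-1)}R}{8n_{j+1}}\ln\Delta\geq\frac{\lambda^{2j}R}{2n_{j+1}}.$$
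This proves (8).

Finally, each interval that is good for $T_h$ contains at least $m_h^2$ weights. Hence
$$S\geq N_hm_h^2\geq\frac{\lambda^{2(h-1)}R}{128(q+2)}=P\Lambda(P)^{1-\varepsilon/2+o(1)}.$$
This contradicts $S\leq P\Lambda(P)^{1-\varepsilon}$. The last sentence of Theorem 3.3 follows by combining this with Theorem 3.1. ∎

### C.4 The two remarks of Section 3.2

By Lemma B.2 with $m=0$, realizing a standard network of depth $L$ requires depth at least $L$. Taking all widths equal to $1$, a $P$-universal $U$ has depth $\Omega(P)$ whenever $p+2d\leq P/2$.

Fix $p,d$ and suppose $|U|\leq P^2$. Apply Lemma C.1 to a standard network with $q+2$ layers of equal width $\Theta(\sqrt{P/\ln P})$. It shows that $U$ has a layer of width $\Omega(\sqrt{P/\ln P})$. If all widths of $U$ are equal, then $|U|=\Omega(P^2/\ln P)$.

Now let $p=d$ and $P\geq8d^2$. By (1), the identity of $\mathbb R^d$ is a network of size at most $P$. Its Jacobian has rank $d$, so every layer of $U$ has width at least $d$. Thus $|U|=\Omega(d^2P)$.

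## D Proofs of Section 4

### D.1 Proof of Theorem 4.1

**A curve of data.** Let $T_i$ be the standard network of $A_i$, reading coordinate $i$. Choose points $x_i^0$ with $T_i'(x_i^0)\neq0$, such that pre-activations of different networks have different absolute values at these points. They can be chosen one after another, because all the functions involved are analytic and nonconstant.

On a small interval $J$ around $0$, define analytic functions $x_i$ by $x_i(0)=x_i^0$ and
$$T_i(x_i(y))-T_i(x_i^0)=y.$$
As functions of $y$, the pre-activations of all the $T_i$ are nonconstant and pairwise distinct up to sign.

For nonempty $I$, let $x^I(y)$ have coordinates $x_i(y)$ for $i\in I$ and $0$ otherwise. Give this input the label $y$. The network $T_i-T_i(x_i^0)$ fits all these samples whenever $i\in I$.

**Networks that fit the curve.** Let $g$ have depth $L$ and satisfy $g(x^I(y))=y$ on $J$. We show that its architecture is at least $A_i$ for some $i\in I$. Use the $x_i$, $i\in I$, as inputs. Call a last-layer neuron of one of these $T_i$ a *top neuron*. Repeated use of (3) gives
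$$\mathrm dy=T_i'(x_i)\,\mathrm dx_i+\sum_{a\text{ top in }T_i}a\,\omega(a)+\zeta_i,\tag{9}$$
where $\zeta_i$ is a combination of the forms $\omega(a)$ of the lower neurons of $T_i$. This has the following consequence.

> $(*)$ If a circuit $\mathcal C$ misses, up to sign, a top neuron of each $T_i$, then $\mathrm dy$, the $\mathrm dx_i$ and the $\omega(a)$ for $a\in\mathcal C$ are independent.

Indeed, expand a relation using (9) and Lemma B.1. The form of the missing neuron of $T_i$ occurs only through $\mathrm dx_i$, so the coefficient of $\mathrm dx_i$ is zero. The other coefficients then vanish by Lemma B.1.

First take the circuit formed by $g$ alone. Since $g=y$, (5) puts $\mathrm dy$ in the span of the other forms. By $(*)$, there is an index $i\in I$ such that all top neurons of $T_i$ fire in $g$.

Next let $t\leq L$ be the first time at which any top neuron fires. Form a circuit from the lower neurons of all the $T_j$, $j\in I$, and extend it by the times $1,\dots,t-1$ of $g$. It is free by $(*)$ and (5). Lemma B.2 with $m=s=0$ applies up to time $t$: when a neuron of layer $l+1$ fires, every neuron of layer $l$ of the same network has fired earlier.

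It follows that $t=L$, and that no neuron of a layer $l$ fires before time $l$. All top neurons of $T_i$ thus fire at time $L$. By downward induction, all neurons of its layer $l$ fire at time $l$. So the architecture of $g$ is at least $A_i$.

**Finite datasets.** There are finitely many architectures of size at most $S$. By Lemma B.3, for each $I_k$ there are $S+1$ samples on its curve such that any network of size at most $S$ that fits them fits the whole curve. Let $D_k$ be the union of the samples for $I_0,\dots,I_k$.

If $A$ fits $D_k$, the previous step gives $A\geq A_i$ for some $i\in I_k$. Conversely, an index $i\in I_k$ belongs to all of $I_0,\dots,I_k$. So $A_i$ fits $D_k$, and so does every wider architecture. ∎

### D.2 Proof of Corollary 4.2

Fix an integer $b\geq2$ with $2/b\leq\varepsilon$, and let $n$ be large. Apply Theorem 4.1 with $p=b+2$, $S=n^{3b}$, the architectures
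$$A_k=(n^k,1,\dots,1)\quad(0\leq k\leq b),\qquad A_{b+1}=(1,n^b,1,\dots,1),$$
and the sets $I_k=\{k,\dots,b+1\}$ for $0\leq k\leq b+1$. Then $P_k=O(n^{\min(k,b)})$, with constants depending only on $b$ and $L$.

Take any widening sequence. If some $|G_k|$ exceeds $S$, the claim holds for large $n$. Otherwise $G_{b+1}\geq A_{b+1}$. Let $k$ be the first stage at which the second width is at least $n^b$.

If $k\geq1$, then $G_{k-1}\geq A_i$ for some $i$ with $k-1\leq i\leq b$. So the first width of $G_k$ is at least $n^{k-1}$. This bound also holds for $k=0$. Therefore
$$|G_k|\geq n^{k-1+b}=\Omega(n^{b-1}P_k)=\Omega\big(n\,P_k^{2-2/b}\big),$$
which exceeds $CP_k^{2-\varepsilon}$ for large $n$.

For the converse, the widths of an architecture of size $P_k$ are at most $P_k$, and so is $p$. The least common width that fits $D_k$ is thus at most $P_k$, and it is nondecreasing in $k$. The resulting size is $O(LP_k^2)$. ∎
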